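\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\CD}{CD}
\DeclareMathOperator{\CBD}{CBD}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Non-stochastic Strings for space-bounded and time-bounded algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithmic statistics calls a string stochastic if it has small randomness deficiency in some simple model. Without resource bounds non-stochastic strings exist, but Milovanov observed that they disappear when algorithms run in polynomial space. We study what happens below polynomial space. As in his paper, the deficiency is witnessed by distinguishing programs that have the model as an oracle.

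For models given by their next-bit probabilities we prove, without any complexity assumption, that non-stochastic strings exist for small space. For every $0<\varepsilon<1/3$ and all large $n$, some $n$-bit string has deficiency $\Omega(n^{1-2\varepsilon}/\log n)$ in every model whose description length and space are at most $n^\varepsilon$, and this deficiency is witnessed in logarithmic space. For models of the same kind, non-stochastic strings exist for polynomial time (with logarithmic accuracy) if and only if $\mathrm{P}\ne\PSPACE$. For sets given only by membership queries, they exist if and only if $\BPP\ne\PSPACE$; here programs are randomized, and the polynomial time bound of the tests may depend on the allowed complexity of the sets.
\end{abstract}

\section{Introduction}
This section recalls the notion of stochasticity, fixes the definitions and states the results.

Strings are binary, logarithms have base $2$, and $n$ stands for the length of the data string $x$. Kolmogorov complexity is denoted by $\C$.

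\subsection{Stochastic Strings}
Algorithmic statistics explains a string $x$ by a finite set $A\ni x$. The explanation is convincing if $A$ is simple and nothing singles out $x$ among the elements of $A$. The second requirement is measured by the \emph{randomness deficiency}
$$d(x\cnd A):=\log|A|-\C(x\cnd A).$$
A string is \emph{$(\alpha,\beta)$-stochastic} if it lies in a set $A$ with $\C(A)\le\alpha$ and $d(x\cnd A)\le\beta$. Kolmogorov asked whether there are data with no such explanation. The answer is one of the foundations of the subject.

\begin{theorem}[\cite{shen,vv}]
There is a constant $c$ such that, whenever $\alpha+\beta<n-c\log n$, some string of length $n$ is not $(\alpha,\beta)$-stochastic.
\end{theorem}

The programs that reveal the deficiency of such a string have no computable time bound. We ask whether there are data for which every simple and efficient model can be refuted \emph{efficiently}.

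\subsection{Space-bounded Algorithmic Statistics}
We use the framework of Milovanov \cite{mil}. The distinguishing complexity $\CD^m(x)$ is the length of a shortest program that accepts $x$, rejects all other inputs and works in space $m$. For a set $A$, the value $\CD^m(A)$ is the length of a shortest program that decides $A$ in space $m$. In $\CD^m(x\cnd A)$ the program has $A$ as an oracle; we call such programs \emph{tests}. The deficiency becomes
$$d^m(x\cnd A):=\log|A|-\CD^m(x\cnd A).$$

We need space bounds below $n$, so we make the usual conventions. The input and the program are on read-only two-way tapes. Queries are written on a write-only tape, which is erased after each answer. Only work tapes are counted, and space bounds are at least $\log n$. Sets that serve as models are subsets of $\{0,1\}^n$, and programs are run only on inputs of the format that corresponds to $n$. The universal machine has a constant factor overhead in space and a polynomial overhead in time.

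There are two space bounds in the problem: $M$ for the model and $m$ for the test. If $m$ is much larger than $M+n$, the test can simply diagonalize against all simple models. The interesting case is $M\ge m$. It was observed in \cite{mil} that in this case polynomial space makes every string stochastic, and for this reason that paper turned to restricted families of models. We keep all models and lower the resources instead.

\subsection{Distributions and Sets}
Below polynomial space it matters how a model is presented. Our main presentation is the usual one for computable measures, by next-bit probabilities.

A \emph{predictor} $P$ assigns to every string $u$ of length less than $n$ two non-negative $(n+1)$-bit integers $P_0(u)$ and $P_1(u)$. We put
$$P(\sigma\cnd u):=\frac{P_\sigma(u)}{P_0(u)+P_1(u)},$$
or $1/2$ if both integers vanish. Products of these numbers define $P(y\cnd u)$ for strings $y$, and also a distribution $P(x)$ on $\{0,1\}^n$. We identify $P$ with the set of triples $(u,\sigma,i)$ such that the $i$th bit of $P_\sigma(u)$ is $1$. Then $\CD^M(P)$ and $\CD^m(x\cnd P)$ are already defined, and we let
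$$d^m(x\cnd P):=-\log P(x)-\CD^m(x\cnd P),$$
with the value $+\infty$ if $P(x)=0$.

A non-empty set $A$ gives a predictor $P^A$: let $P^A_\sigma(u)$ be the number of elements of $A$ that begin with $u\sigma$. Its distribution is uniform on $A$. The oracles $A$ and $P^A$ simulate each other in space $O(n)$, so in the setting of \cite{mil} there is no difference between them. The observation made there takes the following form.

\begin{theorem}[cf.\ \cite{mil}]\label{trivial}
For all $x$ and $m$ there is a set $A\ni x$ such that $\CD^{M}(P^A)=O(\log(n+m))$ and $d^m(x\cnd P^A)\le2$, where $M=O(n(n+m))$. The same is true with $A$ in place of $P^A$.
\end{theorem}

The set proposed in \cite{mil} is $\{y\mid\CD^m(y)\le\CD^m(x)\}$. As an oracle it may help to describe $x$, so the construction has to be repeated up to $n$ times; see the Appendix.

\subsection{Sublinear Space}
Our main result says that for small space the theory is not trivial. It needs no unproved assumption.

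\begin{theorem}\label{space}
There is a constant $c$ with the following property. Let $n\ge2$, let $M,\alpha\ge\log n$, and suppose that $c\,\alpha(M+\alpha)^2\log n\le n$. Then there is a string $x$ of length $n$ such that
$$d^{\,c\log n}(x\cnd P)\ \ge\ \frac{n}{c\,(M+\alpha)^2\log n}$$
for every predictor $P$ with $\CD^M(P)\le\alpha$.
\end{theorem}

For example, if $M=\alpha=n^\varepsilon$ with $\varepsilon<1/3$, the deficiency is $\Omega(n^{1-2\varepsilon}/\log n)$. If $M$ and $\alpha$ are polylogarithmic, it is $n/\poly(\log n)$. For $\alpha=O(\log n)$ it stays polynomially large up to $M=n^{1/2-\varepsilon}$, while by Theorem~\ref{trivial} it drops to a constant at $M=O(n^2)$. In all cases the test has only logarithmic space. Raising $n/\poly(\log n)$ to $\Omega(n)$ would separate $\mathrm L$ from $\mathrm{PP}$ (Remark~\ref{barrier}).

The main tool is an interactive proof written into the data. This idea comes from forecast testing. Fortnow and Vohra \cite{fv} used it to construct an efficient test and a data source on which a forecaster can pass only by solving $\PSPACE$-hard problems. In our construction each proof certifies a diagonalization performed on the preceding part of the data, earlier proofs included. This is what gives an almost linear deficiency without assumptions.

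\subsection{Polynomial Time}
We write $\CD_t$ and $d_t$ for the same quantities with time bound $t$ in place of a space bound.

Stochasticity for polynomial time was studied by Milovanov and Vereshchagin \cite{mv}. Their models are samplable distributions and their tests have no oracle, so their notions differ from the one in \cite{mil}. They obtain non-stochastic strings from a hardness assumption on nondeterministic exponential time, and they show that $\mathrm P\ne\PSPACE$ is necessary. For the deficiency with an oracle we find the exact condition.

\begin{theorem}\label{time}
There is a constant $c$ for which the following statements are equivalent.

\textup{(a)} $\mathrm P=\PSPACE$.

\textup{(b)} For every polynomial $t$ there is a polynomial $p$ such that every sufficiently long $x$ has a predictor $P$ with $\CD_{p(n)}(P)\le5\log n$ and $d_{t(n)}(x\cnd P)\le2$.

\textup{(c)} There are a polynomial $p$ and a constant $\gamma$ such that every sufficiently long $x$ has a predictor $P$ with $\CD_{p(n)}(P)\le\gamma\log n$ and $d^{\,c\log n}(x\cnd P)\le\gamma\log n$.
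\end{theorem}

Under the non-uniform version of the assumption both parameters can be taken close to $n$.

\begin{theorem}\label{large}
There is a constant $c$ with the following property. If $\PSPACE\not\subseteq\mathrm P/\poly$, then for every $\varepsilon\in(0,1)$ and every polynomial $p$ there are infinitely many $x$ such that $d^{\,c\log n}(x\cnd P)\ge n^{1-\varepsilon}$ for every predictor $P$ with $\CD_{p(n)}(P)\le n^{1-\varepsilon}$.
\end{theorem}

\subsection{Sets Given by Membership Queries}
A set can be easy to recognize and hard to count. So it is natural to ask whether non-stochastic strings disappear when a model is only a membership program. This allows more sets as models, and it gives the test a weaker oracle.

We answer this question for randomized programs. Let $\CBD_t$ be defined as $\CD_t$, except that a program may toss coins and must be correct with probability at least $2/3$ on every input (see \cite{blm}). Put
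$$d^{\mathrm B}_t(x\cnd A):=\log|A|-\CBD_t(x\cnd A).$$

\begin{theorem}\label{sets}
The following statements are equivalent.

\textup{(a)} $\BPP=\PSPACE$.

\textup{(b)} For every polynomial $t$ there is a polynomial $p$ such that every sufficiently long $x$ lies in a set $A$ with $\CBD_{p(n)}(A)\le5\log n$ and $d^{\mathrm B}_{t(n)}(x\cnd A)\le2$.

\textup{(c)} There are constants $\gamma$ and $\varepsilon\in(0,1)$ such that for every polynomial $t$ there is a polynomial $p$ for which every sufficiently long $x$ lies in a set $A$ with $\CBD_{p(n)}(A)\le\gamma\log n$ and $d^{\mathrm B}_{t(n)}(x\cnd A)\le n^{1-\varepsilon}$.
\end{theorem}

Thus, if deficiency $n^{1-\varepsilon}$ can always be achieved, so can a constant deficiency. Note that here the time of the test may depend on $\gamma$, in contrast to Theorem~\ref{time}.

The closest earlier result is due to Dwork, Kim, Reingold, Rothblum and Yona \cite{oi}. Assuming $\BPP\ne\PSPACE$, they construct labelled data for which no efficient predictor of labels withstands efficient auditors that can query it. We use their idea of data arranged in levels, and the bootstrapping of \cite{iw,tv}. The additional difficulty is that a set predicts nothing directly. It answers only about whole strings, it may omit most of the data, and its failure has to be turned into a short description of one particular string.

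\section{Proof of Theorem \ref{space}}
\subsection{Sketch of the proof}
A single predictor is defeated by the string that always takes the less probable bit, and a test with this predictor as an oracle can see that (compare \cite{oakes}). To defeat all simple predictors we take the bit that their weighted majority \cite{lw} does not expect. Now the test cannot follow the construction: it has an oracle for one predictor and too little space to run the others.

So after every such bit we write an interactive proof that the bit was chosen correctly. If a predictor treats the challenges in these proofs as fair coins, it gives little probability to convincing proofs of wrong bits. It also gives little probability to the correct bits. Hence strings with convincing proofs are rare from its point of view, and our string is one of them. A predictor gains almost nothing by treating the challenges differently, because in our string they are fair coins.

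\subsection{The interactive proof}
We need a version of the protocol of \cite{lfkn,shamir} in which the input may be much longer than the proof, as in \cite{gkr}, and the verifier uses logarithmic space. The construction is standard, and we give it in the Appendix.

\begin{lemma}\label{arith}
Let $\Phi$ be a fixed deterministic machine with a read-only input $u$ of length at most $n$ and work space $S\ge\log n$. Let $\F$ be a finite field of characteristic $2$. There are an encoding of configurations by $s=O(S)$ bits and polynomials $f_0,\dots,f_L$ on $\F^{3s}$, where $L=s(s+1)$, with total degree at most $16s$ and the following properties.

\textup{(a)} Suppose that $\Phi$, started in the configuration with code $a$, halts within space $S$. For $b\in\{0,1\}^s$ the value $f_L(a,b,0)$ is $1$ if $b$ is the code of the final configuration, and $0$ otherwise.

\textup{(b)} For every $k<L$ and $z\in\F^{3s}$ there is an affine map $\ell_{k,z}\colon\F\to\F^{3s}$ such that the polynomial $h_{k,z}(\lambda):=f_k(\ell_{k,z}(\lambda))$ has degree at most $D_k$ and
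$$f_{k+1}(z)=h_{k,z}(0)*_k h_{k,z}(1).$$
Here $*_k$ is addition or multiplication, $D_k\le8s$ and $\sum_kD_k=16s^2$.

\textup{(c)} The polynomial $f_0$ and the maps $\ell_{k,z}$ are computable in time $\poly(n,s,\log|\F|)$. If $s$ and $|\F|$ are polynomial in $n$, then a transcript of the protocol below can be checked in space $O(\log n)$, given read access to the transcript, the initial claim and $u$.
\end{lemma}

The protocol reduces a claim ``$f_{k+1}(z)=v$'' to a claim about $f_k$. The prover sends the coefficients of a polynomial $h$ of degree at most $D_k$. The verifier checks that $h(0)*_kh(1)=v$ and sends a uniformly random \emph{challenge} $\lambda\in\F$. The new claim is ``$f_k(\ell_{k,z}(\lambda))=h(\lambda)$''. A claim about $f_0$ is checked directly.

A true claim is always accepted if the prover is \emph{honest}, that is, sends $h_{k,z}$. If the claim is false and the check succeeds, then $h\ne h_{k,z}$, so the next claim is true with probability at most $D_k/|\F|$. Thus every prover gets a false claim accepted with probability at most $16s^2/|\F|$. A \emph{transcript} lists all messages in order. It consists of $O(s^2)$ field elements.

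\subsection{Main lemma}
Let $\Phi$ be a fixed machine, which may also receive a constant number of integer parameters not exceeding $n$. Suppose that on every input $u$ of length at most $n$ it computes in space $S$ a string $\Phi(u)$ of $K$ bits, where $1\le K\le S$ and $\log n\le S\le n$. We assume that $\Phi$ erases everything except the result before it halts. Then ``$\Phi(u)=y$'' is a claim $f_L(a,b,0)=1$, where $a$ and $b$ are easily written down from the parameters and $y$. Take $\F=\mathrm{GF}(2^w)$ with $w=\lceil\log(32s^2n)\rceil$. A false claim is then accepted with probability at most $1/(2n)$.

A \emph{block} that follows a string $u$ has three parts:
\begin{itemize}
\item a \emph{question} $\varphi$ of $q$ bits ($q$ may be zero);
\item an \emph{answer} $y$ of $K$ bits;
\item $K$ consecutive transcripts of the protocol for the claim ``$\Phi(u\varphi)=y$''.
\end{itemize}
All blocks have the same length $\Delta=q+O(KS^2\log n)$. Let $N\Delta\le n/4$. We write an $n$-bit string as $x=vr$, where $v$ consists of $N$ blocks and $r$ is called the \emph{tail}. Let $u_i$ be the part of $x$ before the $i$th block, and let $\varphi_i$, $y_i$ be the question and the answer in that block. The \emph{loss} of a predictor $P$ is
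$$\Lambda_P(v):=\sum_{i=1}^N\min\{K,\ -\log P(y_i\cnd u_i\varphi_i)\}.$$

A \emph{strategy} is an arbitrary function that chooses $\varphi_i$ from $u_i$. It defines a random \emph{honest string}: the questions follow the strategy, $y_i=\Phi(u_i\varphi_i)$, the prover is honest, and the bits of the challenges and of the tail are independent fair coins.

\begin{lemma}\label{main}
For every $\Phi$ there is a constant $c$ such that the following holds in the setting above. Let $n\ge16$, let $\alpha\le n/8$ be a non-negative integer, and let $\mathcal P$ be a family of fewer than $2^{\alpha+1}$ predictors. Then for every strategy, with probability at least $1/2$, the honest string $x=vr$ satisfies
$$d^{\,c\log n}(x\cnd P)\ge\Lambda_P(v)-2\alpha-c\log n\quad\text{for all }P\in\mathcal P.$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{space} from Lemma \ref{main}]
We may assume that $M$ and $\alpha$ are integers. Every program $\pi$ of length at most $\alpha$ defines a predictor $P_\pi$ if we count as $0$ the result of every run that loops, exceeds space $M$ or does not output a bit. These predictors form the family $\mathcal P$. It contains every $P$ with $\CD^M(P)\le\alpha$.

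Let $q=0$ and $K=1$, so the answers are the first bits of the blocks. Say that $\pi$ \emph{errs} on a bit $\sigma$ after $u$ if $P_\pi(\sigma\cnd u)\le1/2$. Let $\err_\pi(u)$ be the number of answers in $u$ on which $\pi$ errs, and give $\pi$ the weight $2^{-\err_\pi(u)}$. Let $\Phi(u)$ be the bit for which the programs that err on it after $u$ have the larger total weight, or $0$ in case of a tie. Every program errs on at least one of the two bits, so those that err on $\Phi(u)$ carry at least half of the weight.

Given $n$, $M$, $\alpha$ and the block length, $\Phi$ works in space $S=O(M+\alpha)$, whatever the block length is. Indeed, one program is simulated, with a step counter that detects loops, in space $O(M+\alpha)$. The two sums of weights are computed and compared digit by digit, with carries of $O(\alpha)$ bits; each summand is recomputed when needed. Hence $\Delta=O((M+\alpha)^2\log n)$. Put $N=\lfloor n/(4\Delta)\rfloor$.

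Take an honest string $x=vr$ provided by Lemma~\ref{main}. The total weight is initially less than $2^{\alpha+1}$, and each answer multiplies it by at most $3/4$. So $2^{-\err_\pi(v)}\le2^{\alpha+1}(3/4)^N$ for every $\pi$. Each error contributes $1$ to the loss, and therefore
$$\Lambda_{P_\pi}(v)\ge\err_\pi(v)\ge0.4N-\alpha-1.$$
The deficiency is thus at least $0.4N-3\alpha-O(\log n)$. If the constant in the theorem is large enough, its hypothesis makes $N$ exceed any fixed multiple of $\alpha\ge\log n$. Then the conditions of Lemma~\ref{main} hold and the deficiency is at least $0.2N$.
\end{proof}

\subsection{Proof of the main lemma}
Fix $P\in\mathcal P$. We show that the inequality fails for $P$ with probability at most $2^{-\alpha-2}$; a union bound then completes the proof. It cannot fail when $P(x)=0$.

Let $n'=N\Delta$. Let $Q$ be the distribution on $\{0,1\}^{n'}$ that generates the bits of the challenges as fair coins and all other bits according to $P$. Define
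$$W(v):=\begin{cases}Q(v)\,2^{\Lambda_P(v)}&\text{if all transcripts in $v$ are accepting,}\\0&\text{otherwise.}\end{cases}$$

\emph{The sum of $W$ is at most $3$.} This sum is the expectation under $Q$ of a product of $N$ factors. The $i$th factor equals $\min\{2^K,1/P(y_i\cnd u_i\varphi_i)\}$ if the transcripts of the $i$th block are accepting, and $0$ otherwise. Condition on $u_i\varphi_i$. The correct answer contributes at most $1$ to the expectation of this factor. After a wrong answer, $P$ acts as a randomized prover against fair challenges, so all $K$ transcripts are accepting with probability at most $(2n)^{-K}$. Thus the wrong answers together contribute at most $2^K(2n)^{-K}\le1/n$. It follows that $\sum_vW(v)\le(1+1/n)^N\le3$.

\emph{A test can approximate $W$.} The transcripts are checked in logarithmic space by Lemma~\ref{arith}. The logarithm of a non-zero probability $P(\sigma\cnd u)$ is found, with error at most $1/(8n)$, from the lengths and the leading $O(\log n)$ bits of $P_0(u)$ and $P_1(u)$. The expression for $\log W(v)$ involves at most $2n$ such logarithms. So in space $O(\log n)$, with the oracle $P$, we can decide whether $W(v)>0$, and if so compute an integer $k(v)$ with $|k(v)+\log W(v)|\le1$. This integer has $O(\log n)$ bits. The set
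$$T_k:=\{v\mid W(v)>0,\ k(v)=k\}$$
is therefore decidable in logarithmic space with the oracle $P$. By the previous step, $|T_k|\le3\cdot2^{k+1}\le2^{k+3}$.

\emph{The honest string has a short description.} Let $x=vr$ be honest with $P(x)>0$. Then $W(v)=Q(v)2^{\Lambda_P(v)}>0$; put $k=k(v)$. We isolate $v$ in $T_k$ by hashing, as in \cite{sipser}, and take the hash function from the tail. Let $j=\min\{k+3,n'\}+\alpha+3$. Since
$$j+n'-1\le n/2+\alpha+2\le3n/4\le|r|,$$
the first bits of $r$ specify a $j\times n'$ Toeplitz matrix $H$ over $\mathrm{GF}(2)$. This matrix is independent of $v$, and $T_k$ does not depend on $r$. For each $v'\ne v$ we have $Hv'=Hv$ with probability $2^{-j}$. So, except with probability $2^{-\alpha-3}$, no other element of $T_k$ has the hash value $Hv$.

In this case $x$ is distinguished by the following program. It contains the parameters, $k$, $r$ and $Hv$, and it accepts an input $v'r'$ if $r'=r$, $v'\in T_k$ and $Hv'=Hv$. It works in space $O(\log n)$, and so
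\begin{equation}\label{upper}
\CD^{O(\log n)}(x\cnd P)\le|r|-\log Q(v)-\Lambda_P(v)+\alpha+O(\log n).
\end{equation}

\emph{The honest string has small probability.} Let $Z$ be the product of the numbers $2P(x_i\cnd x_1\dots x_{i-1})$ over all positions $i$ in the challenges and in the tail. Then $P(x)=Q(v)2^{-|r|}Z$. In the honest string each of these bits is a fair coin independent of the preceding bits, so $Z$ has expectation $1$. By Markov's inequality, except with probability $2^{-\alpha-3}$,
\begin{equation}\label{lower}
-\log P(x)\ge|r|-\log Q(v)-\alpha-3.
\end{equation}
Subtracting \eqref{upper} from \eqref{lower} proves the lemma. \qed

\section{Proof of Theorems \ref{time} and \ref{large}}
Fix a $\PSPACE$-complete language $\mathcal L$ and a polynomial-space machine for it that finds the instance on its work tape and has a unique accepting configuration. For instances of length $\nu$ apply Lemma~\ref{arith} to this machine, with empty $u$ and the field $\mathrm{GF}(2^\nu)$. (This field can be constructed in polynomial time \cite{shoup}.) Then $s=\poly(\nu)$, the polynomials depend only on $\nu$, and one evaluation of $f_L$ decides an instance. In this section and the next, $s$, $L$, $f_k$ and $h_{k,z}$ refer to this construction, and $\nu$ is large.

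The following lemma uses an idea from enumerative counting \cite{ch}.

\begin{lemma}\label{select}
Let $8sB^2<2^\nu$ and $k<L$. Suppose that for all $i\le k$ and all $z$ we can request a list of at most $B$ polynomials that contains $h_{i,z}$. Then $h_{k,z}$ and $f_{k+1}(z)$ can be computed deterministically in time $\poly(\nu,B)$.
\end{lemma}

\begin{proof}
Request the list for $(k,z)$, and delete repetitions and polynomials of degree greater than $8s$. There are at most $8sB^2$ points at which two of the remaining polynomials agree. So by trying $8sB^2+1$ field elements we find a point $\lambda$ at which they all differ. Compute $h_{k,z}(\lambda)=f_k(\ell_{k,z}(\lambda))$, directly if $k=0$ and by a single recursive call otherwise. This value identifies $h_{k,z}$, which gives $f_{k+1}(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{time}]
The implication (a)$\Rightarrow$(b) is proved in the Appendix together with Theorem~\ref{trivial}. For (b)$\Rightarrow$(c), note that a shortest test with space $c\log n$ has length $O(n)$ and hence runs in a fixed polynomial time $t(n)$. So $d^{\,c\log n}(x\cnd P)\le d_{t(n)}(x\cnd P)$.

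Let us prove (c)$\Rightarrow$(a). Let $\Phi$, with parameter $\nu$, map a question $\varphi=(k,z)$ to the list of coefficients of $h_{k,z}$, padded to $K=(8s+1)\nu$ bits. On other inputs it outputs zeros. By the recursion in Lemma~\ref{arith}(b) and interpolation, $\Phi$ works in space $\poly(\nu)$. Let $c$ be the constant that Lemma~\ref{main} gives for this machine.

Fix a question $\varphi$ and put $y=\Phi(\varphi)$. Apply Lemma~\ref{main} with $N=1$, with the strategy that asks $\varphi$, and with $n$ equal to a sufficiently large fixed power of $\nu$. Let $\mathcal P$ consist of the predictors defined by all programs of length at most $\alpha=\lfloor\gamma\log n\rfloor$, where a run that does not output a bit in $p(n)$ steps counts as $0$. By (c), the resulting string has deficiency at most $\gamma\log n$ in some $P\in\mathcal P$. For this $P$,
$$\min\{K,-\log P(y\cnd\varphi)\}\le(3\gamma+c)\log n.$$
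Since $K\ge\nu$ exceeds the right-hand side, $P(y\cnd\varphi)\ge n^{-3\gamma-c}$.

For each $P\in\mathcal P$ we can list in polynomial time all $K$-bit strings whose probability after $\varphi$ is at least $n^{-3\gamma-c}$. To do so we extend prefixes bit by bit; at most $n^{3\gamma+c}$ prefixes of each length survive. The union of these lists has size $\poly(\nu)$ and contains $h_{k,z}$. This works for every $(k,z)$, so Lemma~\ref{select} evaluates $f_L$ in polynomial time. Hence $\mathcal L\in\mathrm P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
Let $q=\nu$ and $K=1$, and let $\Phi(u)$ say whether the last $\nu$ bits of $u$ form an element of $\mathcal L$. Let $n$ be a fixed power of $\nu$, so large that $N=\lfloor n/(4\Delta)\rfloor\ge n^{1-\varepsilon/2}$. Consider all programs of length at most $\alpha=\lfloor n^{1-\varepsilon}\rfloor$ with the time limit $p(n)$. Define their errors and weights as in the proof of Theorem~\ref{space}. The strategy asks a question for which the programs that err on the correct answer carry at least a third of the weight.

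Suppose that after some prefix there is no such question. Then, for every question, a program drawn according to the weights prefers the correct answer with probability greater than $2/3$. By the Chernoff bound and a union bound, some collection of $O(\nu)$ programs has a correct majority on all $2^\nu$ questions. Hardwiring these programs and the prefix gives a circuit for $\mathcal L$ on length $\nu$. Its size is bounded by a polynomial in $\nu$ that depends only on $p$ and $\varepsilon$.

By the assumption, for infinitely many $\nu$ there is no such circuit, and the strategy is well defined. Then each answer multiplies the total weight by at most $5/6$, so every program errs at least $N/4-\alpha-1$ times. Lemma~\ref{main} gives deficiency at least $N/4-3\alpha-O(\log n)\ge n^{1-\varepsilon}$.
\end{proof}

\section{Proof of Theorem \ref{sets}}
The implication (a)$\Rightarrow$(b) is proved in the Appendix, and (b)$\Rightarrow$(c) is obvious. Assume (c) with constants $\gamma$ and $\varepsilon$. We will show that $\mathcal L\in\BPP$.

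The data will contain values of $f_0,f_1,\dots$ at random points, level after level. We look for the last level on which a set distinguishes correct values from random ones. The set must be large, because it hardly restricts the later levels. But a test can use the set to check one more level, and this gives a large deficiency unless no level is left.

\subsection{The data}
For $i\le L$ put
$$F_i(\xi,z):=\sum_{l\le i}\xi_lf_l(z),\qquad\xi=(\xi_0,\dots,\xi_L).$$
This is a polynomial of degree at most $16s+1$, and $f_0,\dots,f_i$ are its restrictions. Call a list of circuits \emph{good for $i$} if one of them computes $F_i$ on all inputs. By interpolation such a list gives lists for all $h_{l,z}$ with $l\le i$ and $l<L$. So, by Lemma~\ref{select}, a good list of size $\poly(\nu)$ allows us to compute these polynomials, the values of $f_0,\dots,f_i$, and the values of $f_{i+1}$ if $i<L$, in polynomial time.

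A \emph{point} is a triple $\eta=(\xi,z,\rho)$ with $\rho\in\{0,1\}^\nu$. Let $q$ be its length in bits. Its \emph{label of level $i$} is the inner product $B_i(\eta):=\langle\rho,F_i(\xi,z)\rangle$ modulo $2$.

Fix $k\le L$. Let $G_k$ be the set of all strings that consist of $J=(k+1)N$ pairs (point, label), in which the first $N$ labels are of level $0$, the next $N$ are of level $1$, and so on. The points are arbitrary. These strings have length $n=J(q+1)$. We choose $N=\poly(\nu)$ so that $N^\varepsilon\ge2(L+1)(q+1)$. Then $N\ge2n^{1-\varepsilon}$ for every $k$. Put
$$\delta:=\frac1{2n^{\lceil\gamma\rceil}},\qquad\kappa:=\frac{\delta}{4(J+1)},\qquad\theta:=\frac\kappa J.$$

Fix a set $A\subseteq\{0,1\}^n$. For a string $u$, let $\mu(u)$ be the fraction of its $n$-bit extensions that lie in $A$. Let $x_{\le j}$ denote the first $j$ pairs of $x$. A position $j$ of level $i$ is \emph{informative} for $x$ if
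$$\mathbb E_\eta\,\mu\bigl(u\,\eta\,B_i(\eta)\bigr)\ge\mu(u)+\theta,\qquad\text{where }u=x_{\le j-1}$$
and $\eta$ is uniformly random. This property depends only on $x_{\le j-1}$. Let $j(x)$ be the last informative position, or $0$ if there is none.

\subsection{What a test can learn from a set}
We use local list decoding in the following form.

\begin{theorem}[\cite{gl,stv}]\label{decode}
There are a constant $c$ and a randomized algorithm with the following property. Let $F$ be a polynomial in $r$ variables over $\mathrm{GF}(2^\nu)$ of total degree at most $D$, and let $2^\nu\ge(D\nu/\theta)^c$. Let $g$ be a Boolean function with
$$\Pr_{y,\rho}\bigl[g(y,\rho)=\langle\rho,F(y)\rangle\bigr]\ge1/2+\theta.$$
Given the parameters and the oracle $g$, the algorithm runs in time $\poly(r,D,\nu,1/\theta)$. With probability at least $1/2$ it outputs a list of oracle circuits, one of which computes $F$ on all inputs when its oracle is $g$.\footnote{The algorithm of Goldreich and Levin turns $g$ into a function that agrees with $F$ on a fraction $(\theta/\nu)^{O(1)}$ of the inputs. The polynomial reconstruction algorithm of Sudan, Trevisan and Vadhan, whose time is polynomial in the logarithm of the field size, then produces randomized programs, one of which computes $F$. They become circuits after reducing the error and fixing the coins.}
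\end{theorem}

\begin{lemma}\label{learn}
There is a randomized algorithm with oracle $A$ that, given the parameters and $x_{\le j-1}$, outputs a list of oracle circuits in time $\poly(n)$. If $j$ is an informative position of level $i$, then with probability at least $1-2^{-\nu}$ this list, with the oracle $A$, is good for $i$.
\end{lemma}

\begin{proof}
Let $u=x_{\le j-1}$. Choose a random bit $\sigma$ and a random string $v$ of length $n-j(q+1)$. Put $g(\eta)=\sigma$ if $u\eta\sigma v\in A$, and $g(\eta)=1-\sigma$ otherwise. For fixed $\eta$, the probability that $g(\eta)=B_i(\eta)$ equals
$$\tfrac12+\mu(u\eta B_i(\eta))-\mu(u\eta).$$
Its average over $\eta$ is at least $1/2+\theta$. So, with probability at least $\theta$ over $(\sigma,v)$, the function $g$ agrees with $B_i$ on a fraction at least $1/2+\theta/2$ of the points. Apply Theorem~\ref{decode} to $O(\nu/\theta)$ independent choices of $g$ and join the lists. The field is large enough because $1/\theta=\poly(\nu)$.
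\end{proof}

\begin{lemma}\label{compress}
There is a polynomial $t$, independent of $A$, such that for every $x\in G_k$ with $j(x)\le kN$,
$$\CBD_{t(n)}(x\cnd A)\le n-j(x)-N+O(\log n).$$
\end{lemma}

\begin{proof}
If $j(x)=0$, the program stores $x$ without the $N$ labels of level $0$ and computes them from $f_0$.

Otherwise $j=j(x)$ has a level $i<k$. The program stores the parameters, the number $j$, and all of $x$ except the labels of levels $0,\dots,i+1$. This saves $(i+2)N\ge j+N$ bits. On input $x'$ it proceeds as follows.
\begin{enumerate}
\item It checks that $x'$ agrees with the stored bits.
\item It applies Lemma~\ref{learn} to $x'_{\le j-1}$ and treats the resulting list as good for $i$.
\item For each point $(\xi,z,\rho)$ on levels $0,\dots,i+1$ it computes from this list candidate values of $f_0(z),\dots,f_{i+1}(z)$, and it checks that they give the label written in $x'$.
\item It verifies each candidate value by the interactive protocol, with fresh random challenges. The messages of the prover are computed from the same list.
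\end{enumerate}
It rejects if any check or computation fails. Its time is bounded by a polynomial $t$ that depends only on $\gamma$ and $\varepsilon$.

If $x'=x$, the list is good with probability at least $1-2^{-\nu}$. Then all values and messages are correct, and the program accepts. If $x'\ne x$ passes step 1, then one of its labels on levels $0,\dots,i+1$ is wrong. If it also passes step 3, then some candidate value is false. Whatever the list is, step 4 accepts this value with probability at most $16s^2/2^\nu$.
\end{proof}

\subsection{The size of the set}
\begin{lemma}\label{size}
Let $G'\subseteq G_k\cap A$ and $|G'|\ge\delta|G_k|$. Then there is $j$ such that at least $2\kappa|G_k|$ strings $x\in G'$ have $j(x)=j$, and $|A|\ge2\kappa^22^{n-j}$.
\end{lemma}

\begin{proof}
Let $x$ be uniformly distributed in $G_k$, and fix $j\in\{0,\dots,J\}$. For $l\ge j$ put $X_l=\mu(x_{\le l})$ if $\mu(x_{\le j})<\kappa$ and none of the positions $j+1,\dots,l$ is informative. Otherwise put $X_l=0$. Clearly $\mathbb EX_j\le\kappa$. Whether position $l+1$ is informative is determined by $x_{\le l}$, so $\mathbb EX_{l+1}\le\mathbb EX_l+\theta$. Hence $\mathbb EX_J\le\kappa+J\theta=2\kappa$. Since $\mu(x)=1$ for $x\in A$, we get
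$$\Pr\bigl[x\in A,\ j(x)=j,\ \mu(x_{\le j})<\kappa\bigr]\le2\kappa.$$

The sum of these bounds over all $j$ is $\delta/2$. So with probability at least $\delta/2$ we have $x\in G'$ and $\mu(x_{\le j(x)})\ge\kappa$. For some $j$, this happens together with $j(x)=j$ with probability at least $\delta/(2(J+1))=2\kappa$.

The prefix $x_{\le j}$ is uniformly distributed over $2^{jq}$ strings, and at least $2\kappa2^{jq}$ of them satisfy $\mu\ge\kappa$. Each of these has at least $\kappa2^{n-j(q+1)}$ extensions in $A$. Multiplying the two bounds finishes the proof.
\end{proof}

\subsection{The algorithm}
Take the polynomial $t$ from Lemma~\ref{compress} and the polynomial $p$ that (c) provides for it. There are fewer than $1/\delta$ programs of length at most $\gamma\log n$. So there are a set $A$ with $\CBD_{p(n)}(A)\le\gamma\log n$ and a set $G'\subseteq G_k\cap A$ with $|G'|\ge\delta|G_k|$ such that $d^{\mathrm B}_{t(n)}(x\cnd A)\le n^{1-\varepsilon}$ for all $x\in G'$.

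Let $j$ be given by Lemma~\ref{size}. If $j\le kN$, then for $x\in G'$ with $j(x)=j$ Lemmas~\ref{compress} and~\ref{size} give
$$d^{\mathrm B}_{t(n)}(x\cnd A)\ge N-O(\log n)>n^{1-\varepsilon},$$
a contradiction. So $j$ has level $k$. We have proved the following statement for every $k\le L$.

\medskip
$(*)$ Some program of length at most $\gamma\log n$ decides, in time $p(n)$ with bounded error, a set for which a fraction at least $2\kappa$ of the strings in $G_k$ have an informative position of level $k$.
\medskip

Now we construct good lists for $k=0,1,\dots,L$ in turn. At stage $k$ we can evaluate $F_k$, directly if $k=0$ and from the previous list otherwise. So we can draw $O(\nu/\kappa)$ independent uniform strings from $G_k$. Next we turn every program of length at most $\gamma\log n$ into a circuit: we limit its time to $p(n)$, take the majority of $O(n)$ runs and fix the coins at random. For the program from $(*)$, the circuit is correct on all inputs except with probability $2^{-n}$.

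We apply Lemma~\ref{learn} to every drawn string and every position of level $k$, with each of these circuits in turn as the oracle. We substitute the circuit for the oracle gates and join all the lists. By $(*)$, the result is good for $k$ except with probability $2^{-\Omega(\nu)}$.

The previous list was used only to compute labels, so the total size of the new list is bounded by a polynomial in $\nu$ that does not depend on $k$. Thus all stages together take polynomial time. With high probability the last list is good for $L$, and then we can evaluate $f_L$. Hence $\mathcal L\in\BPP$, and $\BPP=\PSPACE$. \qed

\section*{Open questions}
For predictors of logarithmic complexity and logarithmic-space tests, non-stochastic strings exist when the model has space $n^{1/2-\varepsilon}$ and do not exist when it has space $O(n^2)$. Where is the threshold?

Does Theorem~\ref{sets} have an analogue for deterministic tests, or for tests whose running time does not depend on $\gamma$? Is there an unconditional result like Theorem~\ref{space} for sets given only by membership queries?

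\section*{Appendix}
\subsection*{When All Strings Are Stochastic}
\begin{proof}[Proof of Theorem \ref{trivial} and of \textup{(a)}$\Rightarrow$\textup{(b)} in Theorems \ref{time} and \ref{sets}]
We improve the model as long as a test refutes it; an argument of this kind is also used in \cite{oi}. Let $d(y,A)$ denote any one of the deficiencies $d^m(y\cnd A)$, $d^m(y\cnd P^A)$, $d_t(y\cnd P^A)$, $d^{\mathrm B}_t(y\cnd A)$. Put $A_0=\{0,1\}^n$ and, while $A_j$ is non-empty,
$$A_{j+1}:=\{y\in A_j\mid d(y,A_j)>2\}.$$
Each element of $A_{j+1}$ is distinguished by its own program of length less than $\log|A_j|-2$. There are fewer than $|A_j|/2$ such programs, so the sequence reaches the empty set in at most $n$ steps. For the last set $A_j$ that contains $x$ we have $d(x,A_j)\le2$.

To decide whether $y\in A_{j+1}$, we count the elements of $A_j$ and simulate all short programs on all inputs, with all coins in the randomized case. Questions about $A_j$ are answered by recursive calls. With a space bound $m$, one level of the recursion stores $O(n+m)$ bits, including a query and a step counter that detects loops. With a time bound $t$, it stores $\poly(n,t)$ bits. The depth is at most $n$. So $A_j$ and $P^{A_j}$ are computable from $n$, $j$ and the resource bound in space $O(n(n+m))$ or $\poly(n,t)$, respectively. This proves Theorem~\ref{trivial}.

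If $\PSPACE$ equals $\mathrm P$ or $\BPP$, the same computation can be done in deterministic or randomized polynomial time, respectively. The program contains $n$, $j$ and a fixed description of the polynomial $t$. For large $n$ it has at most $5\log n$ bits.
\end{proof}

\begin{remark}\label{barrier}
Let $m=O(\log n)$, and replace the threshold $2$ by $\varepsilon n$. The construction then stops after $O(1/\varepsilon)$ steps, and each step applies only quantifiers and counting to the previous one. If $\mathrm L=\mathrm{PP}$, all these steps can be done in logarithmic space. Then every long string has a predictor with $M,\alpha=O(\log n)$ and deficiency at most $\varepsilon n$. So a lower bound $\Omega(n)$ in Theorem~\ref{space}, say for $M=\alpha=\log^2n$, would prove $\mathrm L\ne\mathrm{PP}$.

Similarly, against tests without an oracle the single set $\{y\mid\CD^m(y)\le\CD^m(x)\}$ suffices. So Theorem~\ref{space} for such tests would also prove $\mathrm L\ne\mathrm{PP}$.
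\end{remark}

\subsection*{Arithmetization}
\begin{proof}[Proof of Lemma \ref{arith}]
We may assume that $\Phi$ has one work tape of $O(S)$ cells. One track of the first $\lceil\log(n+1)\rceil$ cells holds an address $i$, and at every step the machine sees the input symbol $u_i$, which is blank outside $u$. Encode each cell, together with the state if the head is there, by a constant number of bits. This gives codes of $s=O(S)$ bits.

The next code of a cell is a function of $u_i$ and of the codes of that cell and its two neighbours; the end cells have fixed dummy neighbours. We extend this rule arbitrarily to meaningless codes, and we let halting configurations stay unchanged. This defines a successor function on all of $\{0,1\}^s$.

Let $\tau_\sigma$ be the multilinear extension of the indicator of the local rule for the input symbol $\sigma$. Let $\chi_i(a)$ be the multilinear extension of the indicator that the address in $a$ equals $i$. Writing $a^{(j)}$ for the variables of the $j$th cell, put
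$$R_0(a,b):=\sum_i\chi_i(a)\prod_j\tau_{u_i}\bigl(a^{(j-1)},a^{(j)},a^{(j+1)},b^{(j)}\bigr),$$
$$R_{l+1}(a,b):=\sum_{e\in\{0,1\}^s}R_l(a,e)R_l(e,b).$$
By induction every $R_l$ has degree at most $4$ in each variable. For Boolean $a$ and $b$, the value $R_l(a,b)$ is the indicator that $b$ is reached from $a$ in exactly $2^l$ steps; indeed, at most one term of the last sum is non-zero. A halting computation has fewer than $2^s$ steps.

The polynomials $f_k$ have the variables $z=(a,b,e)$. We start with $f_0=R_0(a,b)$ and pass from $R_l$ to $R_{l+1}$ in $s+1$ steps. The first step is a multiplication, with
$$\ell_{k,z}(\lambda)=\bigl((1-\lambda)a+\lambda e,\ (1-\lambda)e+\lambda b,\ e\bigr).$$
It produces $R_l(a,e)R_l(e,b)$, and we can take $D_k=8s$, a bound on the total degree of $R_l$. The other $s$ steps are additions. In the $j$th of them $\ell_{k,z}(\lambda)$ is $z$ with $e_j$ replaced by $\lambda$. This step sums over $e_j\in\{0,1\}$, and we can take $D_k=8$. After $L=s(s+1)$ steps we get $f_L=R_s(a,b)$. All total degrees are at most $16s$, and $\sum_kD_k=s\cdot8s+s^2\cdot8=16s^2$. This proves (a) and (b).

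The time bound in (c) is clear from the formulas. For the space bound, the field is constructed by exhaustive search, and each of its elements takes $O(\log n)$ bits. The checks $h(0)*_kh(1)=v$ need only a constant number of field elements in memory. The formula for $R_0$ is evaluated in the same way, provided that we can read the coordinates of the final point. Each map $\ell_{k,z}$ acts on the triples $(a_j,b_j,e_j)$ separately. So any triple of the final point is recomputed from the corresponding triple of the initial point in one pass over the challenges.
\end{proof}

\end{document}
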